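# Robust tests of linearity in spatial autoregressions and the weakest spatial multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a nonlinearity in a spatial interaction function can be detected by a test that is valid for all independent, mean-zero disturbances with bounded fourth moments. The network is undirected with polynomial growth, and the spatial parameter under the null lies in $[\underline\lambda,\bar\lambda]\subset(0,1)$. The alternatives are twice differentiable contractions whose nonlinearity is not concentrated in the tails, with i.i.d., bounded, relevant regressors and smoothly distributed disturbances. Let $\kappa_n$ be the median across units of the smallest nonzero spatial multiplier. Using the residuals of distant units, we construct a test that detects these alternatives uniformly at distance of order $\max(n^{-1/2},\kappa_n^2)$. On connected networks this is the parametric rate. Under Gaussian alternatives we show that the dependence on $\kappa_n$ is unavoidable. On complete groups of bounded size, no valid test attains any polynomial rate. On disjoint rings of odd size $N\sim a\log n$, the optimal exponent is exactly $\min\{1/2,\ a\operatorname{arcosh}(1/\bar\lambda)\}$.

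*Keywords:* Spatial autoregression, Specification testing, Minimax rate, Heteroskedasticity.

*JEL Classification:* C31, C14, C12.

## 1 Introduction

Many network games have linear best responses and so lead to a linear spatial autoregression (SAR). Gupta, Lee and Rossi (2024), henceforth GLR, test this specification against
$$y_i=g(w_i'y)+x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $g$ unknown. Their disturbances are independent with mean zero, and each unit may have its own distribution. With $p$ series terms, they obtain power against a given drift of size $p^{1/4}/\sqrt n$, assuming a positive noncentrality parameter. What can a test with this much robustness detect uniformly over smooth $g$, and which feature of the network decides the matter?

Our answer involves the *weakest* effects in the network. In the linear model, the shock $\epsilon_j$ moves the spatial lag $w_i'y$ by $G_{ij}\epsilon_j$, where $G=W(I-\lambda W)^{-1}$. The restriction $E\epsilon_j=0$ averages over this movement and blurs features of $g$ narrower than $G_{ij}$. Each multiplier therefore acts as a bandwidth. If the smallest available multiplier is $\kappa_n$, a twice differentiable function can hide oscillations of height about $\kappa_n^2$.

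Under the assumptions summarized in the abstract, we make this precise in both directions. One test detects all departures of order $\max(n^{-1/2},\kappa_n^2)$. Components of diameter at least a fixed multiple of $\log n$ are thus enough for the parametric rate. Conversely, on complete groups of bounded size and on odd rings of logarithmic size, a sufficiently rapid oscillation of $g$ with Gaussian disturbances is almost exactly a mixture of *linear* models. Instruments built from peers of peers can be weak for estimating $\lambda$ (Canen and Chadha, 2026). For testing linearity, it is the faintness of a distant unit's influence that makes it useful.

For twice differentiable regression functions, the minimax rate of testing is $n^{-4/9}$ (Ingster, 1993; Guerre and Lavergne, 2002). Breunig and Chen (2024) show that under instrumental variable restrictions it is slower, and logarithmic in severely ill-posed cases. Our rate on connected networks is faster than both. Hoshino (2022) and Yang, Song and Yu (2025) develop sieve methods for related interaction models, and Lee, Phillips and Rossi (2025) give a robust omnibus test. To our knowledge, these papers give neither uniform root-$n$ power nor lower bounds that depend on the network. Gao et al. (2026) prove impossibility for tests of exposure mappings against otherwise unrestricted potential outcomes. Our alternatives have a single smooth function common to all units.

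Several ingredients are borrowed. The use of residuals as instruments goes back at least to Hausman and Taylor (1983). Our moments are nonlinear versions of the zero-diagonal quadratic moments of Kelejian and Prucha (2010) and Lin and Lee (2010), with the exponential weights of Bierens (1982). Their strength comes from the Jacobian of the system, which recalls the root-$n$ rates in transformation models (Horowitz, 1996). One step uses inverse regression (Li, 1991). The lower bound hides dependence in the fine structure of a null distribution, in the spirit of Canay, Santos and Shaikh (2013) and Shah and Peters (2020).

Section 2 describes the networks, Section 3 defines the statistic, and Section 4 states the results. Section 5 concludes. Proofs are in the appendix.

## 2 Basic setup and examples

Fix $K\ge5$ and $0<\underline\lambda<\bar\lambda<L<1$. Write $s_i=w_i'y$ and $u_i=x_i'\beta+\epsilon_i$, and absorb the intercept into $g$. We always have $|g'|\le L$, so under the next assumption (1.1) has a unique solution.

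**Assumption 1.** $W$ is the row-normalized adjacency matrix of a simple undirected graph without isolated units. For every $r\ge1$, at most $Kr^K$ units lie within graph distance $r$ of any unit.

Let $d(i,j)$ be the graph distance and $G(\lambda)=W(I-\lambda W)^{-1}$. Take the smallest positive entry in each row of $G(\lambda)$, and let $\kappa_n(\lambda)$ be the $\lceil n/2\rceil$-th smallest of these numbers. Put $\kappa_n=\kappa_n(\bar\lambda)$. Let $\mathcal C$ be the set of units whose row of $G(\bar\lambda)$ has a positive entry at most $\kappa_n$. Then $|\mathcal C|\ge n/2$.

**Example 1** (*Contiguity*). The rows of $G$ sum to $1/(1-\lambda)$, so $\kappa_n=O(1/n)$ on a connected map. More generally, $G_{ij}\le\lambda^{d(i,j)-1}/(1-\lambda)$. If every component has diameter at least $D$, then $\kappa_n^2=O(\bar\lambda^{D})$.

**Example 2** (*Classrooms*). If the components are complete groups of bounded size, $\kappa_n$ is bounded away from zero. The block of $W$ for a group of size $N$ has eigenvalues $1$ and $-1/(N-1)$, so $W$ is nonsingular.

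**Example 3** (*Rings*). Let the components be cycles of odd length $N$. The eigenvalues $\cos(2\pi l/N)$ of $W$ are nonzero. Write $\lambda=2z/(1+z^2)$ with $0<z<1$, so that $\log(1/z)=\operatorname{arcosh}(1/\lambda)$. Solving the recursion for $(I-\lambda W)^{-1}$ gives
$$\lambda(1-z^2)(1-z^N)G_{ij}=\begin{cases}(1+z^2)(z^{d}+z^{N-d}),&d=d(i,j)\ge1,\\ 2z^2+2z^N,&i=j,\end{cases}\tag{2.1}$$
for $i,j$ in the same ring. Hence $\kappa_n(\lambda)^2\asymp z^N$.

## 3 Test statistic

Let $\theta=(\mu,\lambda,b)$ range over $\Theta=[-K,K]\times[\underline\lambda,\bar\lambda]\times\{|b|\le K\}$. Put $G=G(\lambda)$ and
$$\tilde u_i=y_i-\mu-\lambda s_i,\qquad e_i=\tilde u_i-x_i'b,\qquad z_i=(1,x_i')'.$$
In a linear model at the true $\theta$, the quantity $s_i-G_{ij}e_j$ does not involve $\epsilon_j$. It is therefore a valid instrument for $e_j$. We pair $i$ with the units $j$ whose multiplier is of a chosen order $\kappa$.

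Set $c_0=\underline\lambda/K$ and $\kappa_0=c_0^4/3$. Let $\varphi$ equal one on $[c_0,1]$, vanish outside $[c_0/2,2]$, and interpolate linearly in between. For $i\in\mathcal C$ and $\kappa_n\le\kappa\le\kappa_0$, define
$$a_{ij}=\frac{\varphi(G_{ij}/\kappa)}{\sum_l\varphi(G_{il}/\kappa)G_{il}}.$$
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $W$, $g$ or $\theta$.

**Lemma 1.** *Under Assumption 1, the denominator is at least $c_0\kappa$. Moreover $\sum_ja_{ij}G_{ij}=1$ and $\sum_ja_{ij}\le C/\kappa$. If $a_{ij}\neq0$, then $G_{ij}\le2\kappa$ and $5\le d(i,j)\le C\log(1/\kappa)$.*

The moments are
$$\hat m_1(\theta)=\frac1n\sum_iz_ie_i,\qquad \hat m_2(\theta;\kappa,v,\omega)=\frac1n\sum_{i\in\mathcal C}\sum_ja_{ij}\,e_j\,z_i\exp\{\mathrm iv\tilde u_i+\mathrm i\omega(s_i-G_{ij}e_j)\}.$$
Let $\Lambda$ be the sum of a unit mass at zero and the measure $(1+v^2)^{-1}dv$. For $m=(m_1,m_2)$, put
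$$\|m\|^2=|m_1|^2+\int_{\kappa_n}^{\kappa_0}\!\!\iint|m_2(\kappa,v,\omega)|^2\Big(\frac{\kappa}{1+|\omega|}\Big)^{3/2}\Lambda(dv)\,d\omega\,d\kappa,\tag{3.1}$$
where the integral is omitted if $\kappa_n>\kappa_0$. The statistic is
$$\mathcal T=n\min_{\theta\in\Theta}\|\hat m(\theta)\|^2.$$
Like the GLR statistic, it involves only the linear model. No series length has to be chosen.

## 4 Asymptotic theory

### 4.1 Size

**Assumption 2** (*Null*). $g(t)=\mu+\lambda t$ with $(\mu,\lambda,\beta)\in\Theta$, and $|x_i|\le K$. Given $X$, the $\epsilon_i$ are independent, with mean zero and fourth moment at most $K$.

Let $\mathcal P_0$ be the set of all such laws of $(y,X)$. The regressors may be fixed or arbitrarily dependent. The distribution of $\epsilon_i$ may depend on $i$ and on $X$.

**Lemma 2.** *Let Assumption 1 hold. Suppose the pairs $(x_i,\epsilon_i)$ are independent, $|x_i|\le K$, $E\epsilon_i^4\le K$, $|g(0)|\le K$ and $|g'|\le L$. Then*
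$$E\sup_{\theta\in\Theta}\|\hat m(\theta)-E\hat m(\theta)\|^2\le C_0/n,$$
*where $C_0$ depends only on $K,\underline\lambda,\bar\lambda,L$ and the number of regressors.*

**Theorem 1.** *Under Assumptions 1 and 2, $P(\mathcal T>C_0/\alpha)\le\alpha$ for every $n$ and every $\alpha\in(0,1)$.*

### 4.2 Power properties: Uniform detection

Let $\mathcal I=[-1,1]$. We measure nonlinearity by
$$\delta(g)=\inf_{\mu,\lambda\in\mathbb R}\|g(t)-\mu-\lambda t\|_{L^2(\mathcal I)}.$$
The next two assumptions are used only for power.

**Assumption 3.** $\beta$ is fixed, with $0<|\beta|\le K$. The pairs $(x_i,\epsilon_i)$ are i.i.d. from a fixed law with $|x_i|\le K$, $\operatorname{var}(x_i)$ nonsingular, $E(\epsilon_i|x_i)=0$ and $E(\epsilon_i^4|x_i)\le K$. The conditional density $\phi(\cdot|x)$ of $\epsilon_i$ is positive and twice continuously differentiable. The functions $\phi,\phi',\phi''$ are uniformly bounded, and $E(\phi'/\phi)^2<\infty$.

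**Assumption 4.** $g$ is twice continuously differentiable, with $|g(0)|\le K$, $|g'|\le L$ and $|g''|\le K$. For some $\lambda_g$ and every interval $J$ of length two,
$$\inf_a\|g(t)-a-\lambda_gt\|_{L^2(J)}\le K\delta(g).\tag{4.1}$$

Assumption 3 allows Gaussian and $t_5$ disturbances with a conditional scale bounded away from zero and infinity. From now on, constants may also depend on $\beta$ and on this law. Condition (4.1) says that $g$ is nowhere much more nonlinear than on $\mathcal I$. For large $K$, it covers small multiples of $\arctan t$ or $\log(1+t^2)$ added to a linear function. It also covers arbitrarily rapid oscillations.

The main step is to show that the moments identify $g$ without ill-posedness, down to the resolution of the network.

**Theorem 2.** *Under Assumptions 1, 3 and 4, there are $c,C>0$ such that $\delta(g)\ge C\kappa_n^2$ implies $\inf_{\theta\in\Theta}\|E\hat m(\theta)\|\ge c\,\delta(g)$.*

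**Theorem 3.** *Under Assumptions 1, 3 and 4, there is $C$ such that $\delta(g)\ge C\kappa_n^2$ implies*
$$P(\mathcal T\le t)\le\frac{C(1+t)}{n\,\delta(g)^2}\qquad\text{for all }t\ge0.$$

### 4.3 Power properties: Limits for all tests

**Theorem 4.** *Let Assumptions 1 and 3 hold, with standard normal disturbances independent of $X$. Suppose that either*

*(a) $W$ is nonsingular and its components have bounded size, or*

*(b) the components are rings of a common odd size $N=O(\log n)$.*

*Fix $\nu>0$ and a transcendental $\lambda\in[\underline\lambda,\bar\lambda]$. There is $C$, which may depend on these choices and on the size bounds, with the following property. If*
$$g(t)=\lambda t+\omega^{-2}\sin\omega t,\qquad\omega\ge\max\{n^\nu,\ C\sqrt{\log n}/\kappa_n(\lambda)\},$$
*then the power of any test against $g$ exceeds its size over $\mathcal P_0$ by at most $O(1/n)$.*

For large $n$, this $g$ satisfies Assumption 4 and has $\delta(g)\sim\omega^{-2}$. The proof conditions on $X$, so it also covers fixed regressors. The null disturbances that imitate $g$ have variances $1+o(1)$ and rapidly oscillating, unit-specific distributions.

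Fix $\alpha\in(0,1/2)$. Let $\rho_n^*$ be the infimum of those $\rho$ for which some test has size at most $\alpha$ over $\mathcal P_0$, and power at least $1-\alpha$ against every $g$ satisfying Assumption 4 with $\delta(g)\ge\rho$.

**Theorem 5.** *Under Assumptions 1 and 3, $\rho_n^*\le C\max(n^{-1/2},\kappa_n^2)$. If the disturbances under the alternative are standard normal and independent of $X$, the following also hold.*

*(i) If $\kappa_n=O(n^{-1/4})$, then $\rho_n^*\asymp n^{-1/2}$. This applies to connected networks, and whenever every component has diameter at least $\log n/\{2\log(1/\bar\lambda)\}$.*

*(ii) If $W$ is nonsingular with components of bounded size, then $n^{\nu}\rho_n^*\to\infty$ for every $\nu>0$.*

*(iii) If the components are rings of odd size $N$, with $N/\log n\to a\in[0,\infty)$, then*
$$\rho_n^*=n^{-\min\{1/2,\ a\operatorname{arcosh}(1/\bar\lambda)\}+o(1)}.$$

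In (iii), every unit has two neighbours with weights $1/2$. For growing $N$ the networks are locally identical, yet every exponent between $0$ and $1/2$ occurs.

## 5 Conclusion

When each disturbance may have its own distribution, one connected map and many small groups can carry very different information about linearity. Under our assumptions, the first allows uniform detection at the parametric rate, while bounded complete groups allow no polynomial rate. On rings, the weakest multiplier determines the transition.

The results concern rates. The critical value comes from Markov's inequality and is conservative, and we have not studied finite-sample power. In the intermediate regime we prove sharpness only for rings. The cases $\beta=0$ and $\lambda\le0$ are not covered.

## Appendix A

**Proof of Lemma 1.** Nonzero entries of $W$ are at least $1/K$. Since $G=W+\lambda GW$, we have $G_{ij}\ge c_0G_{il}$ for adjacent $l,j$. At a neighbour $j$ of $i$, $G_{ij}\ge1/K>\kappa$. Entries of $G$ increase with $\lambda$, so the component of $i$ contains a unit with $G_{ij}\le\kappa$. On a path from the neighbour to that unit, the first $j$ with $G_{ij}\le\kappa$ has $G_{ij}\ge c_0\kappa$. This bounds the denominator. The other claims follow from the support of $\varphi$ and from
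$$c_0^{\max\{d(i,j),2\}}\le G_{ij}\le C\bar\lambda^{d(i,j)}.\qquad\blacksquare$$

**Proof of Lemma 2.** Fix $(\kappa,v,\omega)$ and put $R=(2+|v|+|\omega|)/\kappa$. Write $n\kappa\hat m_2=\sum_iU_i(\theta;\xi)$, where $\xi_k=(x_k,\epsilon_k)$. Let $\xi'$ be an independent copy and $\varsigma$ a vector of independent random signs. Let $\xi^\varsigma_k$ equal $\xi_k$ or $\xi_k'$ according to $\varsigma_k$. By Jensen's inequality and exchangeability,
$$E\sup_\theta\Big|\sum_i(U_i-EU_i)\Big|^2\le E\sup_\theta|Z_\theta|^2,\qquad Z_\theta=\sum_i\{U_i(\theta;\xi^\varsigma)-U_i(\theta;\xi^{-\varsigma})\}.$$
Condition on $(\xi,\xi')$. Then $Z_\theta$ has mean zero. Set $\varrho=\sqrt L$ and
$$A_l=\sum_k\varrho^{d(l,k)}(1+|\epsilon_k|+|\epsilon_k'|),\qquad B_i=\sum_{l:\,d(i,l)\le C\log R}A_l.$$
Assumption 1 gives $EB_i^4\le C(\log R)^{4K}$.

The response of $y$ to $u$ is bounded entrywise by $(I-LW)^{-1}$. Hence $|y_l|+|s_l|\le CA_l$, and flipping $\varsigma_k$ changes $y_l$ and $s_l$ by at most $C\varrho^{d(l,k)}A_l$. Also $\sum_j|\partial_\lambda G_{ij}|\le C$, so $\sum_j|\partial_\lambda(\kappa a_{ij})|\le C/\kappa$ almost everywhere. With Lemma 1, this gives three bounds:

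- $|U_i|\le CB_i$;
- $U_i$ has Lipschitz constant at most $CR^CB_i^2$ in $\theta$;
- flipping $\varsigma_k$ changes $U_i$ by at most $CR^CB_i^2\varrho^{d(i,k)}$.

Take their geometric mean with weights $1-2\tau,\tau,\tau$, where $0<\tau<1/2$. Flipping $\varsigma_k$ then changes $Z_\theta$ by at most $c_k$, and $Z_\theta-Z_{\theta'}$ by at most $c_k|\theta-\theta'|^\tau$, where
$$c_k=CR^{C\tau}\sum_i\varrho^{\tau d(i,k)}B_i^2.$$

A real mean-zero function of independent variables with bounded differences $c_k$ has tails at most $2\exp(-2t^2/\sum c_k^2)$ (McDiarmid, 1989). Thus each real coordinate of $Z_\theta/(\sum c_k^2)^{1/2}$ has sub-Gaussian increments for the metric $|\theta-\theta'|^\tau$. The supremum of such increments is bounded in $L^2$ by a constant times the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.5), which is finite on $\Theta$. For a small fixed $\tau$,
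$$E\sup_\theta|Z_\theta|^2\le C\sum_kEc_k^2\le CnR^{1/4}.$$
Finally, $\kappa^{-2}R^{1/4}$ is integrable against the measure in (3.1), even over $0<\kappa\le\kappa_0$. The same argument with $R=2$ handles $\hat m_1$. $\blacksquare$

**Proof of Theorem 1.** Condition on $X$ and take the true $\theta$. Then $e_j=\epsilon_j$, and $(z_i,\tilde u_i,s_i-G_{ij}e_j)$ does not involve $\epsilon_j$ when $j\ne i$. So $E(\hat m(\theta)|X)=0$. Lemma 2 gives $E(\mathcal T|X)\le C_0$, and Markov's inequality applies. $\blacksquare$

For Theorem 2, fix $\theta$ and define
$$f(t)=g(t)-\mu-\lambda t,\quad\gamma=\beta-b,\quad\Delta_0=\inf_a\|f-a\|_{L^2(\mathcal I)},\quad\Delta=\|f\|_{L^2(\mathcal I)}+|\gamma|.$$
Then $\delta(g)\le\Delta_0\le\Delta\le C$. With $\bar s=G(\mu\mathbf 1+u)$,
$$s=\bar s+Gf(s),\qquad\tilde u_i=u_i+f(s_i),\qquad e_j=\epsilon_j+f(s_j)+x_j'\gamma.\tag{A.1}$$
Let $p_u$, $p_l$ and $p_{lj}$ be the densities of $u_l$, $\bar s_l$ and $\bar s_l-G_{lj}u_j$. Write $\sigma^2=E\epsilon_j^2$ and $\|Y\|_j^2=E\{(1+\epsilon_j^2)Y^2\}$.

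**Lemma A1.** *Under Assumptions 1, 3 and 4:*

*(a) $\|f'\|_\infty\le C\Delta_0^{2/5}$ and $\|f\|_{L^2[t-1,t+1]}\le C\Delta(1+|t|)$.*

*(b) Each $p\in\{p_l,p_{lj}\}$ has uniformly bounded continuous derivatives up to order two, and*
$$\int f(t+a)^2p(t)\,dt\le C\Delta^2(1+a^2),\qquad\int|f(t+a)p'(t)|\,dt\le C\Delta(1+|a|).$$

*(c) For small $\Delta$, $\|f(s_l)\|_j+\|f(\bar s_l)\|_j\le C\Delta$ and $\|f(s_l)-f(\bar s_l)\|_j\le C\Delta^{7/5}$.*

*(d) The densities of $(u_i,s_i)$ and $(u_i,\bar s_i)$ are uniformly bounded away from zero on each compact set.*

*Proof.* (a) Condition (4.1) with $J=\mathcal I$ gives $|\lambda-\lambda_g|\le C\Delta_0$. So $\inf_a\|f-a\|_{L^2(J)}\le C\Delta_0$ for every $J$ of length two. Comparing the minimizing constants on overlapping intervals gives the second claim. If $|f'(t)|=h$, then $|f'|\ge h/2$ on an interval of length $h/K$. Hence $ch^5\le\Delta_0^2$.

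(b) The density $p_u$ is positive, has bounded continuous derivatives up to order two, and has finite Fisher information. Both $\bar s_l$ and $\bar s_l-G_{lj}u_j$ contain an independent summand $G_{lk}u_k$ with $G_{lk}\ge c_0^2$: take $k$ to be $l$ or a neighbour of $l$. So $p$ has uniformly bounded derivatives, Fisher information and fourth moment. By Cauchy–Schwarz,
$$\sum_{r\in\mathbb Z}(1+r^2)\sup_{[r,r+1]}p\le C\int(1+t^2)(p+|p'|)\le C.$$
With (a), this gives the first inequality. The second follows from the first by Cauchy–Schwarz.

(c) Conditioning on $(x_j,\epsilon_j)$ and using (b) gives $\|f(\bar s_l)\|_j\le C\Delta$. By (a) and (A.1),
$$\|f(s_l)-f(\bar s_l)\|_j\le C\Delta^{2/5}\max_k\|f(s_k)\|_j.$$
The maximum is finite, so both claims follow for small $\Delta$.

(d) The density of $y$ is $p_y(y)=\det(I-DW)\prod_kp_u(y_k-g(s_k))$, where $D=\operatorname{diag}\{g'(s_k)\}$. The derivative of the log determinant in each $D_{kk}$ is at most $1/(1-L)$ in modulus. Let $l$ be a neighbour of $i$, and form $y^t$ by adding $t\in\mathbb R^2$ to $(y_i,y_l)$. This changes only the $u_k,s_k$ with $d(i,k)\le2$.

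These variables are bounded by $C$ on a set $\mathcal E$ of probability at least $1/2$. So $p_y(y^t)\ge cp_y(y)$ for $y\in\mathcal E$ and $t$ in a fixed square $V$. The map $t\mapsto(u_i,s_i)(y^t)$ is a bijection with Jacobian $w_{il}\in[1/K,1]$. For large $V$, its image covers the given compact set for every $y\in\mathcal E$. For a Borel subset $B$ of that set,
$$|V|\,P\{(u_i,s_i)\in B\}=\int_V\!\int1_B\{(u_i,s_i)(y^t)\}\,p_y(y^t)\,dy\,dt\ge c|B|.$$
Taking $g$ linear gives the claim for $\bar s_i$. $\blacksquare$

**Proof of Theorem 2.** Put $\eta=\|E\hat m(\theta)\|$. We show that $\eta\ge c\Delta$ whenever $\Delta\ge C\kappa_n^2$. Otherwise there is a sequence of $(n,W,g,\theta)$ along which
$$\eta/\Delta\to0,\qquad\kappa_n^2/\Delta\to0.\tag{A.2}$$
In particular, $\eta\to0$ and $\kappa_n\to0$. We need two preparations.

First, let $\Psi(x,u,s)=(1,x')\Psi_0(u,s)$, where $\Psi_0$ has bounded $C^2$ norm and is supported in a fixed compact set. Define
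$$D_\kappa(\Psi)=\frac1n\sum_{i\in\mathcal C}\sum_ja_{ij}E\{e_j\Psi(x_i,\tilde u_i,s_i-G_{ij}e_j)\}.$$
Fourier inversion, Cauchy–Schwarz and Plancherel give
$$|D_\kappa(\Psi)|^2\le C\iint|E\hat m_2|^2(1+v^2)^{-1}(1+|\omega|)^{-3/2}\,dv\,d\omega.$$
For each fixed $\bar\kappa\le\kappa_0$, we can therefore choose $\kappa\in[\bar\kappa/2,\bar\kappa]$ along the sequence so that
$$D_\kappa(\Psi)=o(\Delta)\quad\text{uniformly over such }\Psi.\tag{A.3}$$

Second, let $\bar x(u)=E(x_i'\beta\mid u_i=u)$. This function is $C^2$ by Assumption 3. It is not constant, since $\operatorname{cov}(\bar x(u_i),u_i)=\operatorname{var}(x_i'\beta)>0$. Choose a smooth, compactly supported $b_0$ such that $\chi=b_0\,d\bar x/du$ is nonnegative and not identically zero. Put $\psi(x,u)=\{\bar x(u)-x'\beta\}b_0(u)$, and let $\mathcal F_j$ be generated by $u_1,\dots,u_n$ and $x_j$. The variables $s,\bar s,\tilde u,e_j,\epsilon_j$ are $\mathcal F_j$-measurable. For $j\ne i$,
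$$E\{\psi(x_i,u_i)|\mathcal F_j\}=0,\qquad E\{\partial_u\psi(x_i,u_i)|\mathcal F_j\}=\chi(u_i).\tag{A.4}$$

*Step 1: $\Delta\to0$.* Suppose $\sup_{\mathcal I}|f'|\ge c$ along a subsequence. Then $f'$ has constant sign and is bounded away from zero on an interval of fixed length in $[-2,2]$. Let $h\ge0$ be a translate of a fixed smooth bump supported there. Take $\Psi=\psi(x,u-f(s))h(s)$. A Taylor expansion in the last argument, with (A.4), gives
$$E\{e_j\Psi(x_i,\tilde u_i,s_i-G_{ij}e_j)\}=G_{ij}E\{e_j^2\chi(u_i)f'(s_i)h(s_i)\}+O(G_{ij}^2).$$

To bound the expectation on the right, let dots denote derivatives in $\epsilon_j$. For $l\ne j$ we have $|\dot y_l|\le L\|\dot y\|_\infty$, so $|\dot s_j|\le|\dot y_j|$. From $\dot y_j=1+g'(s_j)\dot s_j$ we get $\dot y_j\ge1/2$, and hence $\dot e_j\ge(1-\bar\lambda)/2$. The conditional density of $\epsilon_j$ is bounded, so $P(|e_j|\le t)\le Ct$. Together with Lemma A1(d), this shows that the expectations are bounded away from zero. They all have the same sign.

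Thus $|D_\kappa(\Psi)|\ge c-C\bar\kappa$, contradicting (A.3) for small $\bar\kappa$. So $\Delta_0\to0$, and $\|f'\|_\infty\to0$ by Lemma A1(a). Now $E\hat m_1=E(z_1z_1')(f(0),\gamma')'+o(1)$ tends to zero, and therefore $\Delta\to0$.

*Step 2: the weak limit is zero.* Pass to a subsequence along which $\gamma/\Delta\to\gamma_*$, and $f/\Delta\to f_*$ weakly in $L^2$ of every bounded interval. By (A.1),
$$s_i-G_{ij}e_j=\zeta+\upsilon,\qquad\zeta=\bar s_i-G_{ij}\epsilon_j,\qquad\upsilon=\sum_{l\ne j}G_{il}f(s_l)-G_{ij}x_j'\gamma.\tag{A.5}$$
Lemma A1(c) gives $\|\upsilon\|_j+\|e_j-\epsilon_j\|_j\le C\Delta$.

Take $\Psi=\psi(x,u)h(s)$, with $h$ compactly supported and $C^2$. By (A.4),
$$\begin{aligned}E\{e_j\psi(x_i,\tilde u_i)h(\zeta+\upsilon)\}&=E[e_j\{\psi(x_i,u_i+f(s_i))-\psi(x_i,u_i)\}h(\zeta+\upsilon)]\\&=E\{\epsilon_j\chi(u_i)f(\bar s_i)h(\zeta)\}+O(\Delta^{7/5}).\end{aligned}$$
In the second line, replacing $e_j$ by $\epsilon_j$, dropping $\upsilon$ and linearizing $\psi$ each cost $O(\Delta^2)$. Replacing $f(s_i)$ by $f(\bar s_i)$ costs $O(\Delta^{7/5})$.

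Let $r_{ij}$ be the density of the measure $B\mapsto E\{\chi(u_i)1_B(\bar s_i-G_{ij}u_j)\}$. Its $C^2$ norm is bounded, because a neighbour of $i$ contributes an independent summand. On compact sets, $Er_{ij}(t-G_{ij}u_j)\ge c$ by Lemma A1(d), so $r_{ij}\ge c-C\bar\kappa$. Since $E\epsilon_j=0$ and $E\epsilon_ju_j=\sigma^2$, the leading term above equals
$$\int f(t)E\{\epsilon_jr_{ij}(t-G_{ij}u_j)h(t-G_{ij}\epsilon_j)\}\,dt=-\sigma^2G_{ij}\int f\,(r_{ij}h)'+O(G_{ij}^2\Delta).$$
The remainder is bounded using Lemma A1(a) and the fourth moment of $\epsilon_j$.

Let $r=n^{-1}\sum_{i\in\mathcal C,j}a_{ij}G_{ij}r_{ij}$. For a fixed smooth, compactly supported $h_0$, choose $h=h_0/r$. Its $C^2$ norm is bounded uniformly over small $\bar\kappa$. Then
$$D_\kappa(\Psi)=-\sigma^2\int fh_0'+O(\bar\kappa\Delta)+o(\Delta).$$
Use (A.3), divide by $\Delta$, pass to the limit, and let $\bar\kappa\downarrow0$. This gives $\int f_*h_0'=0$, so $f_*$ is a constant $a_*$.

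Next, $\max_i|Ez_i\{f(\bar s_i)/\Delta-a_*\}|\to0$. Indeed, on $[-T,T]$ we are integrating a weakly null sequence against the uniformly bounded and Lipschitz functions $Ez_ip_{ii}(t-G_{ii}u_i)$. The region $|t|>T$ contributes $O(1/T)$ by Cauchy–Schwarz. With Lemma A1(c), it follows that $E\hat m_1/\Delta\to E(z_1z_1')(a_*,\gamma_*')'$. Hence $a_*=0$ and $\gamma_*=0$.

*Step 3: the convergence is strong.* Let $|\omega|\ge1$ and $|\omega|\kappa\le1$. Since $\zeta$ does not involve $\epsilon_j$, we have $E\epsilon_je^{\mathrm i\omega\zeta}=0$. Expanding in $\upsilon$ and using Lemma A1(c),
$$Ee_je^{\mathrm i\omega(\zeta+\upsilon)}=\mathrm i\omega\sum_lG_{il}Q_l+O(\Delta+|\omega|\Delta^{7/5}+\omega^2\Delta^2),\qquad Q_l=E\epsilon_je^{\mathrm i\omega\zeta}f(\bar s_l).\tag{A.6}$$
The term $l=j$ and the term in $\gamma$ are $O(|\omega|\kappa\Delta)$, so they are covered by the remainder.

Suppose $w_l\ne w_i$. There is a vector $t$ with $w_i't=1$, $w_l't=0$ and $\|t\|_1\le2K$, supported within distance three of $i$. To construct it, use a neighbour of $i$ that is not a neighbour of $l$. If there is none, put opposite weights on a common neighbour and on a neighbour of $l$ alone.

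Moving $u$ in the direction $t^*=(I-\lambda W)t$ moves $\bar s_i$ at unit speed and fixes $\bar s_l$. It also fixes $u_j$, because $d(i,j)\ge5$. Integration by parts, conditional on $(x_j,\epsilon_j)$, gives
$$\mathrm i\omega Q_l=-E\Big\{\epsilon_je^{\mathrm i\omega\zeta}f(\bar s_l)\sum_kt_k^*\frac{p_u'(u_k)}{p_u(u_k)}\Big\}=O(\Delta).$$

Suppose instead $w_l=w_i$, so that $\bar s_l=\bar s_i$. Write $\widehat F(\omega)=\int F(t)e^{\mathrm i\omega t}dt$. Given $(x_j,\epsilon_j)$, the density of $\bar s_i$ is $p_{ij}(t-G_{ij}u_j)$. By Lemma A1(b), replacing it by $p_{ij}(t)$, and then by $p_i(t)$, changes $Q_l$ by $O(\kappa\Delta)$. Therefore
$$Q_l=E(\epsilon_je^{-\mathrm i\omega G_{ij}\epsilon_j})\,\widehat{fp_i}(\omega)+O(\kappa\Delta),\qquad E(\epsilon_je^{-\mathrm i\omega G_{ij}\epsilon_j})=-\mathrm i\omega G_{ij}\sigma^2\{1+O(|\omega|\kappa)\}.$$

Define
$$\Gamma_i=\sum_{l:\,w_l=w_i}G_{il},\qquad q=\frac1n\sum_{i\in\mathcal C}\Gamma_ip_i,\qquad F=fq.$$
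Since $\Gamma_i\ge G_{ii}\ge c_0^2$, Lemma A1(d) gives $q\ge c$ on $\mathcal I$. Let $M(\kappa,\omega)$ be the first coordinate of $E\hat m_2(\theta;\kappa,0,\omega)$. Summing (A.6) with the weights $a_{ij}$ yields
$$\Big|\frac{M(\kappa,\omega)}{\omega^2}-\sigma^2\widehat F(\omega)\Big|\le\frac{C|\omega|\kappa}{n}\sum_i|\widehat{fp_i}(\omega)|+\frac{C(\Delta+|\omega|\Delta^{7/5}+\omega^2\Delta^2)}{\omega^2\kappa}.\tag{A.7}$$

Fix a small $\tau>0$, and put $\Omega_0=\tau^{-4}$ and $\Omega_1=(\tau\Delta)^{-1/2}$. Take $L^2$ norms in (A.7), averaging over $\kappa\in[\tau/|\omega|,2\tau/|\omega|]$ and integrating over $\Omega_0\le|\omega|\le\Omega_1$. By (A.2), these values of $\kappa$ eventually lie in $[\kappa_n,\kappa_0]$. This is where $\Delta\gg\kappa_n^2$ is needed.

On this region, $|\omega|^{-3}\le C_\tau\kappa^{3/2}(1+|\omega|)^{-3/2}$, so the term in $M$ contributes at most $C_\tau\eta$. Also $\|fp_i\|_{L^2(\mathbb R)}\le C\Delta$ by Lemma A1(b). By Plancherel,
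$$\|\widehat F\|_{L^2(\Omega_0\le|\omega|\le\Omega_1)}\le C_\tau\eta+C\tau\Delta+\frac C\tau\big(\Delta\Omega_0^{-1/2}+\Delta^{7/5}\Omega_1^{1/2}+\Delta^2\Omega_1^{3/2}\big)\le C\tau\Delta+o(\Delta).\tag{A.8}$$

Let $\mathcal K$ be an even Schwartz function whose transform takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\mathcal K_\Omega(t)=\Omega\mathcal K(\Omega t)$ and decompose
$$F=(F-\mathcal K_{\Omega_1}*F)+(\mathcal K_{\Omega_1}-\mathcal K_{2\Omega_0})*F+\mathcal K_{2\Omega_0}*F.$$
Since $|F''(t)|\le C(1+|t|)$, the first term is $O(\Omega_1^{-2})=O(\tau\Delta)$ on $\mathcal I$. The second is controlled by (A.8). For the third, $F/\Delta$ is bounded in $L^2(\mathbb R)$. It converges weakly to zero by Step 2, because the functions $q$ are uniformly bounded and Lipschitz. So $\mathcal K_{2\Omega_0}*F/\Delta\to0$ pointwise and boundedly.

As $\tau$ is arbitrary, $\|F\|_{L^2(\mathcal I)}=o(\Delta)$. Since $q\ge c$ on $\mathcal I$ and $\gamma=o(\Delta)$, we get $\Delta=o(\Delta)$, a contradiction. $\blacksquare$

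**Proof of Theorem 3.** By Theorem 2 and Lemma 2, $\sqrt{\mathcal T}\ge c\sqrt n\,\delta(g)-Z$, where $Z\ge0$ and $EZ^2\le C_0$. Apply Markov's inequality to $(Z+\sqrt t)^2$. $\blacksquare$

**Proof of Theorem 4.** Condition on $X$, and restrict all vectors and matrices to one component, of size $N$. We show that the law of $e=y-\lambda Wy-X\beta$ is within $O(n^{-2})$, in total variation, of a mixture of products of mean-zero laws. We may take $n$ large.

*Step 1: integer combinations of multipliers.* Fix an integer $r_0>3/\nu$. We claim that for $\ell\in\mathbb Z^N$ with $\|\ell\|_1\le r_0$, and every $j$,
$$\text{either}\quad(\ell'G)_j=\ell_j=0\quad\text{or}\quad|(\ell'G)_j|\ge c\,\kappa_n(\lambda).\tag{A.9}$$
The number $(\ell'G)_j$ is a rational function of $\lambda$ with rational coefficients. If it vanishes at a transcendental point, then $(\ell'W^r)_j=0$ for all $r\ge1$. As $W$ is nonsingular, the Cayley–Hamilton theorem gives $\ell_j=0$. In case (a) there are only finitely many possible nonzero values, which proves (A.9).

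In case (b), (2.1) shows that $\lambda(1-z^2)(1-z^N)(\ell'G)_j=P(z)$ for an integer polynomial $P$. Its coefficients have absolute sum at most $4r_0$, and $P(t)=t^{N+2}P(1/t)$. If $P\ne0$, its lowest term therefore has degree at most $(N+2)/2$.

Now consider the integer polynomials with nonzero constant term and absolute coefficient sum at most $4r_0$. They form a compact set under coefficientwise convergence. Evaluation at $z$ is continuous on this set, and is never zero because $z$ is transcendental. Factoring out the lowest power of $P$ gives $|P(z)|\ge cz^{N/2}$, proving (A.9).

*Step 2: expansion of the density.* Let $\phi$ now be the standard normal density, and put
$$H_0(e,\vartheta)=\phi(e-\omega^{-2}\sin\vartheta),\qquad H_1(e,\vartheta)=\omega^{-1}\cos\vartheta\;H_0(e,\vartheta).$$
We have $s=G(X\beta+e)$ and $\epsilon_j=e_j-\omega^{-2}\sin\omega s_j$. Expanding the Jacobian in principal minors, the density of $e$ is
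$$p(e)=\sum_{S\subset\{1,\dots,N\}}(-1)^{|S|}\det(G_S)\prod_jH_{1\{j\in S\}}(e_j,\omega s_j).$$

Let $H_{b,r}(e)$ be the $r$-th Fourier coefficient of $H_b(e,\cdot)$. Then $\bar\phi=H_{0,0}$ is a symmetric density with $\bar\phi\ge\exp(-1/2)\phi$. Also $H_{1,0}=0$, because $H_1$ is the derivative in $\vartheta$ of a periodic function. Shifting the contour by $\pm\mathrm i\log\omega$ shows that $\omega^{|r|}H_{b,r}(e)$ is an integral of $\phi(e-w)$ over complex $|w|\le1/\omega$, against a measure of total variation at most one. For such $w$, real $t$ and $k=0,\dots,4$,
$$|\phi(e-w)|\le\phi(e)\exp\Big(\frac{|e|}{\omega}+\frac1{\omega^2}\Big),\qquad\Big|\int e^k\phi(e-w)\exp(\mathrm ite)\,de\Big|\le C\exp(-t^2/4).\tag{A.10}$$

Substituting the Fourier series gives
$$p(e)=\prod_j\bar\phi(e_j)+\operatorname{Re}\sum_{\ell\ne0}\ \sum_{S\subset\operatorname{supp}\ell}c_{\ell,S}\prod_jh_j(e_j),\tag{A.11}$$
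where
$$h_j(e)=\omega^{|\ell_j|}H_{1\{j\in S\},\ell_j}(e)\exp(\mathrm it_je),\qquad t_j=\omega(\ell'G)_j,$$
$$c_{\ell,S}=(-1)^{|S|}\det(G_S)\,\omega^{-\|\ell\|_1}\exp(\mathrm i\omega\ell'GX\beta).$$
There are at most $(4N)^r$ pairs $(\ell,S)$ with $\|\ell\|_1=r$, and $|\det G_S|\le(1-\bar\lambda)^{-|S|}$. Hence $\sum|c_{\ell,S}|=O(N/\omega)$. By (A.10), $\prod_j\|h_j\|_{L^1}\le(1+C/\omega)^N\le2$. Discarding the terms with $\|\ell\|_1>r_0$ thus costs $O(n^{-2})$ in $L^1$.

In the remaining terms, set $h_j$ to zero outside $[-\omega,\omega]$ whenever $\ell_j\ne0$. The resulting error is smaller than any power of $n$, and these factors then satisfy $|h_j|\le13\bar\phi$. By (A.9), choosing the constant in the theorem large makes every nonzero $t_j$ satisfy $|t_j|\ge4\sqrt{\log n}$.

*Step 3: the mixture.* Let $\Pi(\vartheta)=\sum_{r\in\mathbb Z}(1-1/N)^{|r|}\exp(\mathrm ir\vartheta)\ge0$ be the Poisson kernel. For a retained pair $(\ell,S)$ and phases $\vartheta_j$, define nonnegative functions
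$$q_j(e)=\begin{cases}\bar\phi(e)+\frac1{13}\operatorname{Re}\{\exp(\mathrm i\vartheta_j)h_j(e)\},&\ell_j\ne0,\\ \bar\phi(e)\,\Pi(t_je+\vartheta_j),&\ell_j=0,\ t_j\ne0,\\ \bar\phi(e),&t_j=0.\end{cases}$$
By (A.9), these cases are disjoint. Let $N_1\ge1$ and $N_2$ count the first two cases. Draw their phases with density $1+\cos(\sum\vartheta_j-\arg c_{\ell,S})$ relative to the uniform law. Orthogonality of the exponentials gives
$$E_\vartheta\prod_jq_j(e_j)=\prod_j\bar\phi(e_j)+b_{\ell,S}\operatorname{Re}\Big\{\exp(\mathrm i\arg c_{\ell,S})\prod_jh_j(e_j)\Big\},$$
where $b_{\ell,S}=26^{-N_1}(1-1/N)^{N_2}\ge26^{-r_0}/4$.

Select $(\ell,S)$ with probability $|c_{\ell,S}|/b_{\ell,S}$. These probabilities sum to $O(N/\omega)=o(1)$. With the remaining probability, take every $q_j=\bar\phi$. The resulting average of $\prod_jq_j$ is exactly the truncated version of (A.11).

By (A.10) and the lower bound on the nonzero $|t_j|$, each $q_j$ has mass $1+O(n^{-3})$ and first moment $O(n^{-3})$. Its second and fourth moments are $1+o(1)$ and $3+o(1)$. Normalize it, and mix in mass $O(n^{-3})$ at $1$ or $-1$ to make its mean exactly zero. This changes the product by $O(Nn^{-3})$ in total variation, and the fourth moments stay below $K$.

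Only $\arg c_{\ell,S}$ depends on $X$. We can therefore draw the mixing variables independently of $X$ and then shift one phase by $\omega\ell'GX\beta$. Do this independently in all components. Each realization defines a member of $\mathcal P_0$ with parameter $(0,\lambda,\beta)$. There are at most $n$ components, so the mixture is within $O(1/n)$ of the alternative in total variation. $\blacksquare$

**Proof of Theorem 5.** The upper bound follows from Theorems 1 and 3.

(i) Let $f_0$ be smooth, supported in $\mathcal I$, orthogonal to $1$ and $t$, and of unit norm. For small $\tau>0$, $g(t)=\bar\lambda t+\tau f_0(t)$ satisfies Assumption 4 with $\delta(g)=\tau$. Its log likelihood ratio against the Gaussian null at $\tau=0$ is
$$\tau\sum_i\{e_if_0(s_i)-G_{ii}f_0'(s_i)\}+O(n\tau^2),$$
with a nonrandom bound on the remainder. Under that null, the sum has mean zero by Gaussian integration by parts. The Kullback–Leibler divergence is therefore $O(n\tau^2)$, and Pinsker's inequality gives $\rho_n^*\ge cn^{-1/2}$. The sufficient conditions for $\kappa_n=O(n^{-1/4})$ come from Example 1.

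(ii) Here $\kappa_n(\lambda)\ge c$. Theorem 4 with $\omega=n^{\nu/4}$ gives $\rho_n^*\ge n^{-\nu/2}/2$ for large $n$.

(iii) By Example 3, $\kappa_n(\lambda)^2=n^{-a\operatorname{arcosh}(1/\lambda)+o(1)}$, which gives the upper bound. For every $\nu>0$ and transcendental $\lambda\in[\underline\lambda,\bar\lambda]$, Theorem 4 gives
$$\rho_n^*\ge c\min\{n^{-2\nu},\ \kappa_n(\lambda)^2/\log n\}$$
for large $n$. Let $\nu\downarrow0$ and $\lambda\uparrow\bar\lambda$. Combine this with the bound $\rho_n^*\ge cn^{-1/2}$, whose proof in (i) holds for every network satisfying Assumption 1. $\blacksquare$
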